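\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary inapproximability proof for call admission of multiple pre-stored VBR video streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of delaying a set of pre-stored Variable Bit-Rate (VBR) video streams so that they fit in one channel and the last of them starts as early as possible. Tryfonas, Papamichail, Mehler and Skiena showed that this problem and the related {\sc String Pack} problem are NP-complete and, unless $\mathrm{P}=\mathrm{NP}$, have no polynomial-time constant factor approximation. Their proof rests on the inapproximability of {\sc Vertex Color}, and through it on the PCP theorem. We give a short proof of the same theorem whose only outside ingredient is the NP-completeness of 3-colorability.
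\end{abstract}

\section{Introduction}

A video server knows the bandwidth demands of a stored video before it is requested, typically as a piecewise constant-rate schedule produced by smoothing~\cite{SZKT}. When several requests would overbook a channel, the server can postpone some of them. The {\sc Multiple Stream Scheduling} problem ({\em m-SS}) asks for start times that avoid overbooking and minimize the longest wait. In the {\sc String Pack} problem the streams are binary strings, no two 1's may be sent together, and the total length of the transmission is minimized.

Shifting binary strings to separate their 1's has long been studied as sparse matrix compression. Even, Lichtenstein and Shiloach proved it NP-complete by a reduction from 3-colorability (see \cite[Problem SR13]{GJ79} and \cite{BGKK}). Tryfonas, Papamichail, Mehler and Skiena~\cite{TPMS} ruled out constant factor approximations for both {\em m-SS} and {\sc String Pack}. They place the incidence matrix of a graph between two copies of a set of {\em self-aligning strings}, show that every packing splits into groups, recover the number of groups from the span, and appeal to the hardness of approximating the chromatic number~\cite{FK}. More recently, Jug\'e et al.~\cite[Appendix D]{JKL} derived a polynomial inapproximability factor for the largest shift, again from the chromatic number~\cite{LY}. A gap in the largest shift does not by itself give a gap in the total length, since the strings may be far longer than the shifts. In both arguments the gap is imported from the theory of probabilistically checkable proofs (PCP).

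In this paper we create the gap directly, for both objectives at once. There are two steps: (i) we build strings for which we can dictate the offsets at which each pair may start, and (ii) we choose these offsets so that, if a given graph is not 3-colorable, a diagonal argument finds a string that misses each of the first $k$ time windows. This proves the hardness theorem of~\cite{TPMS} without PCPs, and also without flanking, grouping or span estimates. The degree of the polynomial running time of our reduction depends on the constant factor being excluded.

The three kinds of blocks in step (i) are adapted from the self-aligning strings of~\cite{TPMS}. Planting a pair of 1's for each forbidden offset also appears in \cite[Section 5.1]{JKL}. Step (ii) adapts the folklore proof that every $k$-coloring of the vertices of the $k$th lexicographic power of a graph contains a monochromatic copy of that graph. Lexicographic products have been used before to amplify gaps~\cite{GJ76,San}. Our contribution is the encoding of such a power in the ternary digits of the start times, which makes plain 3-colorability sufficient.

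Section~\ref{sec:offsets} defines the problems and carries out step (i). Section~\ref{sec:multi} carries out step (ii) and proves the theorem, and Section~\ref{sec:conclusions} concludes. The Appendix, which the main proof does not use, shows that step (i) also gives the approximation-preserving reduction from {\sc Vertex Color}.

\section{Admission control with prescribed offsets}
\label{sec:offsets}

\subsection{Formal definition}
\label{sec:definition}

An instance of {\em m-SS} consists of a bandwidth $B$ and $m$ streams. Stream $x$ is a step function $f_x\ge 0$, given as a list of peaks. A peak has a rational height and occupies a half-open interval with integer endpoints (rational endpoints can be scaled). A {\em schedule} assigns displacements $t_x\ge 0$ such that $\sum_x f_x(\tau-t_x)\le B$ at all times $\tau$. The objective is to minimize $\max_x t_x$, and we write $D$ for the optimum.

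Displacements may be taken to be integers. Indeed, let $\theta$ be the largest fractional part of any $t_x$. For every integer $\tau$ we have $\lfloor \tau+\theta-t_x\rfloor=\tau-\lfloor t_x\rfloor$. So after all displacements are rounded down, the load on $[\tau,\tau+1)$ equals the original load at time $\tau+\theta$.

An instance of {\sc String Pack} consists of $m$ binary strings of a common length $L$. Two displaced strings {\em collide} if they have a 1 in the same column, and we seek a collision-free alignment of minimum total length. Reading each bit as a peak of unit length and setting $B=1$, these alignments are exactly the integer schedules, and the minimum length is $D+L$.

The decision versions of both problems are in NP: guess the integer displacements and check the load at the start of every peak.

\subsection{Strings with prescribed offsets}

The {\em offset} of two strings $x,y$ is $|t_x-t_y|$. Suppose we are given $m\ge2$ indices, an integer $w\ge 0$, and for each pair of distinct indices a set
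\[
A_{xy}=A_{yx}\subseteq\{0,\dots,w\}
\]
of {\em allowed} offsets. We want strings that collide at every other offset, up to nearly their whole length.

Let $q=m(w+1)$ and $W=m(q+w)$. The strings are the rows of a matrix made of the following blocks, from left to right. Every block is followed by $w$ zero columns of padding, and all unspecified entries are 0.

\begin{enumerate}
\item {\em Tests.} For each ordered pair $(x,y)$ of distinct indices, take a block with columns $0,\dots,W-1$. Row $x$ has a 1 in column 0, and row $y$ has a 1 in every column $d\notin A_{xy}$.
\item {\em Bars.} For each $x$, take a block of $q$ columns in which row $x$ is all 1's. With their padding, the bars occupy $W$ columns.
\item {\em Comb.} Let $H$ be the number of columns so far. For each $x$, take a one-column block with a 1 in row $x$, and write this sequence of $m$ blocks $H$ times. With its padding, the comb occupies $T=qH$ columns, and every row has a 1 in any $q$ consecutive columns of it.
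\end{enumerate}

For example, with $m=2$, $w=1$ and $A_{xy}=\{1\}$, and with dots for the padding, we get
\[
\begin{array}{c|c|c|l}
 & \text{tests} & \text{bars} & \text{comb}\\
x & \texttt{1000000000.1011111111.} & \texttt{1111.0000.} & \texttt{1.0.1.0.}\ \cdots\\
y & \texttt{1011111111.1000000000.} & \texttt{0000.1111.} & \texttt{0.1.0.1.}\ \cdots
\end{array}
\]

The construction takes time polynomial in $m$ and $w$. The strings have length $L=H+T$, so
\begin{equation}
\label{eq:length}
w<T\le L\le (1+1/m)\,T .
\end{equation}

\begin{lemma}
\label{lem:offsets}
Two strings $x,y$ at an integer offset $d\le T$ collide if and only if $d\notin A_{xy}$.
\end{lemma}
\begin{proof}
By symmetry, let $x$ start $d$ columns after $y$.

If $d\in A_{xy}$, then $d\le w$, so the padding keeps 1's from different blocks apart. The only blocks with 1's in both rows are the tests $(x,y)$ and $(y,x)$. There, the distance between a 1 of row $x$ and a 1 of row $y$ is never in $A_{xy}$. Hence there is no collision.

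If $d\notin A_{xy}$ and $d<W$, the strings collide in the test $(x,y)$. If $W\le d\le T$, the bar of $x$, which lies within columns $[H-W,H)$, is moved into the comb $[H,H+T)$ of $y$. Its $q$ consecutive 1's then meet a 1 of $y$.
\end{proof}

\section{Scheduling multiple streams}
\label{sec:multi}

\subsection{{\sc 3-Color} reduces to {\sc String Pack} with a gap}

The {\sc 3-Color} problem asks whether the vertices of a graph $G=(V,E)$ can be given three colors so that adjacent vertices differ. It is NP-complete~\cite{GJ79}, and we may assume $|V|\ge2$.

Fix an integer $k\ge1$. We create one string for each word $x=x_0x_1\cdots x_{k-1}\in V^k$, with the intention that the ternary digits of $t_x$ spell the colors of the letters of $x$. Let $w=3^k$. For distinct words $x,y$, let $i$ be the first position at which they differ, and set
\[
A_{xy}=
\begin{cases}
\{\,0\le d\le w:\ 3^i\mid d \text{ and } 3^{i+1}\nmid d\,\} & \text{if } x_iy_i\in E,\\
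\{0,\dots,w\} & \text{otherwise.}
\end{cases}
\]
Build the strings of Section~\ref{sec:offsets} for these sets. Since $m=|V|^k$ and $k$ is fixed, this takes polynomial time.

\begin{lemma}
\label{lem:gap}
If $G$ is 3-colorable, then $D<T$. Otherwise, $D\ge kT$.
\end{lemma}
\begin{proof}
Given a proper coloring $c:V\to\{0,1,2\}$, let
\[
t_x=\sum_{j=0}^{k-1}c(x_j)\,3^j<w<T .
\]
If $x$ and $y$ first differ at position $i$, then $t_x-t_y\equiv (c(x_i)-c(y_i))\,3^i \pmod{3^{i+1}}$, and $c(x_i)\ne c(y_i)$ when $x_iy_i\in E$. So all offsets are allowed, and by Lemma~\ref{lem:offsets} this is a schedule.

Now suppose $G$ is not 3-colorable, and take any integer schedule. Call $[iT,(i+1)T)$ {\em window} $i$. We claim the following:
\begin{quote}
For every word $p$ of length $i<k$, there is a vertex $v$ such that no string whose word begins with $pv$ starts in window $i$.
\end{quote}
If not, choose for each $v\in V$ a string whose word begins with $pv$ and whose displacement $\tau_v$ lies in window $i$. For an edge $uv$, the two chosen words first differ at position $i$, where their letters are $u$ and $v$. Their offset is less than $T$, so by Lemma~\ref{lem:offsets} it is allowed. That is, $\tau_u-\tau_v=3^i a$ for an integer $a$ not divisible by 3. Then $v\mapsto\lfloor\tau_v/3^i\rfloor \bmod 3$ is a proper 3-coloring of $G$, a contradiction.

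Starting from the empty word, apply the claim $k$ times, appending the vertex $v$ each time. The resulting word $x\in V^k$ names a string that starts in none of the windows $0,\dots,k-1$. Hence $t_x\ge kT$.
\end{proof}

\subsection{Both problems are NP-complete and hard to approximate}

Since the strings are shorter than two windows, the gap survives when $L$ is added to the objective. This gives the theorem of~\cite{TPMS}.

\begin{theorem}
\label{thm:main}
The decision versions of {\sc Multiple Stream Scheduling} and {\sc String Pack} are NP-complete. For every constant $\rho\ge1$, it is NP-hard to approximate either problem within a factor $\rho$. For streams, this holds even when $B=1$ and all peaks have unit length and height 0 or 1.
\end{theorem}
\begin{proof}
Take $k=\lceil3\rho\rceil$. By Lemma~\ref{lem:gap} and~(\ref{eq:length}), the optima $D$ and $D+L$ are both less than $3T$ if $G$ is 3-colorable, and both at least $kT$ otherwise. So a $\rho$-approximation of either one is less than $kT$ exactly when $G$ is 3-colorable. The case $\rho=1$ shows that the decision versions are NP-hard, and they are in NP by Section~\ref{sec:definition}.
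\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We proved that scheduling multiple pre-stored VBR streams is NP-hard to approximate within any constant, whether the cost is the last start time or the total length, by a direct reduction from {\sc 3-Color}.

The reduction uses $|V|^k$ streams to obtain a gap proportional to $k$. The Appendix obtains a factor of $m^{1-\varepsilon}$, but relies on a PCP-based theorem to do so. It would be interesting to know how large a factor for {\sc String Pack} can be reached by elementary means.

\appendix
\section*{APPENDIX}

\subsection*{Vertex Color}

The reduction of~\cite{TPMS} also recovers the chromatic number and transfers approximation ratios. Both properties follow from the case $w=0$ of Lemma~\ref{lem:offsets}. Given a graph with $m\ge2$ vertices and chromatic number $\chi$, create one string per vertex, with $A_{uv}=\emptyset$ if $uv$ is an edge and $A_{uv}=\{0\}$ otherwise.

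\begin{theorem}
For these strings, $\chi=\lfloor D/T\rfloor+1$. A $\rho$-approximate solution for either objective yields, in polynomial time, a proper coloring with at most $2\rho\chi$ colors.
\end{theorem}
\begin{proof}
Take an integer schedule with largest displacement $D'$. By Lemma~\ref{lem:offsets}, adjacent vertices start in different windows, so the windows give a proper coloring with at most $\lfloor D'/T\rfloor+1$ colors. Conversely, a proper coloring $c$ with colors $0,\dots,\chi-1$ gives the schedule $t_v=c(v)L$. Using (\ref{eq:length}) and $\chi\le m$, we get
\[
(\chi-1)T\le D\le(\chi-1)L<\chi T ,
\]
which is the first statement. A $\rho$-approximate solution for either objective satisfies $D'+L\le\rho(D+L)\le\rho\chi L$. Its coloring therefore has at most $(D'+L)/T\le2\rho\chi$ colors.
\end{proof}

Zuckerman~\cite{Zuc} proved that, for every $\delta>0$, approximating the chromatic number of an $m$-vertex graph within $m^{1-\delta}$ is NP-hard. Fix $0<\varepsilon<1$ and take $\delta=\varepsilon/2$, so that $2m^{1-\varepsilon}\le m^{1-\delta}$ for large $m$. It follows that neither {\em m-SS} nor {\sc String Pack} has a polynomial-time $m^{1-\varepsilon}$-approximation unless $\mathrm{P}=\mathrm{NP}$.

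\end{document}
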